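\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{A direct convergence proof for the inertial alternating\\ direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of the convergence theorem of Bo\c{t} and Csetnek for the inertial ADMM in Hilbert spaces, covering both the iterates and the objective values. It rests on one energy, a sum of two squared norms, which decreases along the iterations by an elementary identity. No convergence result for the Douglas--Rachford or Krasnosel'ski\u{\i}--Mann iteration is used, nor is the theory of maximally monotone operators. The argument needs less than the original theorem assumes: the inertial parameters need not be monotone, and the first step is unrestricted.

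\section{Introduction}\label{sec-intr}

The \emph{alternating direction method of multipliers} (ADMM) is a standard tool for problems of the form
$$\inf_{x}\{f(x)+g(Lx)\},$$
with $f$ and $g$ convex and $L$ linear. Given $\gamma>0$, it minimizes the augmented Lagrangian
$$f(x)+g(z)+\langle y,Lx-z\rangle+\frac{\gamma}{2}\|Lx-z\|^2$$
first in $x$ and then in $z$, and afterwards adds $\gamma(Lx-z)$ to the multiplier $y$. By \cite{gabay,ecb}, this amounts to Douglas--Rachford splitting for the Fenchel dual problem. Bo\c{t} and Csetnek \cite{bc} used this link to construct an \emph{inertial} ADMM, in which each step depends on the two preceding ones. They proved that in Hilbert spaces its iterates converge weakly to a primal-dual solution and that its objective values converge to the optimal value.

Their proof has three layers. The method is identified with the inertial Douglas--Rachford algorithm of \cite{bch}. That algorithm is reduced to an inertial Krasnosel'ski\u{\i}--Mann iteration, which in turn is analyzed by the technique of Alvarez and Attouch \cite{aa}. Each layer has its own argument for identifying weak limits: the maximal monotonicity of a sum in a product space, a closedness theorem for a pair of monotone graphs, and the demiclosedness principle. The later two-block version of Yang and Tang \cite{yt} also relies on \cite{bch}.

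The innermost layer has since been refined, see \cite{ac2,dong,mfp,cp}. The simplest treatment known to us is that of Maul\'en, Fierro and Peypouquet \cite{mfp}. As in \cite{aa,bch}, its energy contains a \emph{difference} of squared distances. It therefore takes nondecreasing inertial parameters to obtain descent, a second argument to bound the energy from below, and a third one, the summation of positive parts from \cite{aa}, to show that the distances to solutions converge. Moreover, its hypothesis couples consecutive relaxation parameters, whereas in \cite{bc} they may oscillate freely in an interval.

We work directly with the ADMM iterates and use a \emph{sum} of two squared norms as energy. It is nonnegative by definition, it decreases whether or not the parameters are monotone, and its limit is exactly the limit required in Opial's lemma. One chain of inequalities between primal and dual values then identifies the weak cluster points and also proves the convergence of the objective values.

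Several ingredients come from earlier work. The change of variables at the start of the proof and the use of the Fenchel--Young equality for the objective values are from \cite{bc}; we derive them again below. The weights in the energy and the first of its two squares are those of Attouch and Cabot \cite{ac1,ac2}; for constant inertia the same auxiliary point occurs in the analysis of the heavy ball method in \cite{gfj}. In applying Opial's lemma to the primal-dual pair we follow Svaiter's treatment of the non-inertial Douglas--Rachford method \cite{sv} (see \cite{bbc} for the ADMM). What we have not met in the literature is the addition of the second square, with the resulting identity \eqref{identity}.

Section \ref{prel} collects the textbook facts that we use. Section \ref{IADMM} contains the algorithm, the theorem and its proof. In Section \ref{sum} we specialize the result to finite sums of convex functions.

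\section{Preliminaries}\label{prel}

Our reference for this section is \cite{book}. Throughout, $\cH$ and $\cG$ are real Hilbert spaces. We write $\rightharpoonup$ for weak and $\to$ for strong convergence, and $L^*$ for the adjoint of a continuous linear operator $L:\cH\to\cG$. For a convex set $C\subseteq\cG$, the relation $0\in\sqri C$ means that $\bigcup_{t>0}tC$ is a closed linear subspace.

Let $\Gamma(\cH)$ be the set of proper, convex and lower semicontinuous functions $\cH\to\R\cup\{+\infty\}$. Every $f\in\Gamma(\cH)$ is weakly lower semicontinuous, and its \emph{conjugate} $f^*(u)=\sup_x\{\langle u,x\rangle-f(x)\}$ belongs to $\Gamma(\cH)$. The conjugate and the \emph{subdifferential} $\partial f$ are related by the Fenchel--Young inequality:
\begin{equation}\label{fy}
f(x)+f^*(u)\geq\langle u,x\rangle,\quad\mbox{with equality}\iff u\in\partial f(x)\iff x\in\partial f^*(u).
\end{equation}
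If $q:\cH\to\R$ is convex and differentiable, then $x$ minimizes $f+q$ if and only if $-\nabla q(x)\in\partial f(x)$. Adding two subgradient inequalities shows that $\partial f$ is \emph{monotone}:
\begin{equation}\label{mon}
\langle u-u',x-x'\rangle\geq0\quad\mbox{whenever } u\in\partial f(x),\ u'\in\partial f(x').
\end{equation}
The function $f$ is \emph{uniformly convex} if, for some increasing $\phi:[0,+\infty)\to[0,+\infty]$ vanishing only at $0$,
$$f(tx+(1-t)x')+t(1-t)\phi(\|x-x'\|)\leq tf(x)+(1-t)f(x')\quad\forall x,x'\in\dom f\ \ \forall t\in(0,1).$$
In this case the lower bound $0$ in \eqref{mon} improves to $\phi(\|x-x'\|)$ (see \cite[Example 22.3]{book}).

The only convergence criterion we need is the following classical one.

\begin{lemma}[Opial \cite{opial}, see {\cite[Lemma 2.39]{book}}]\label{opial}
Let $S$ be a nonempty subset of a real Hilbert space and $(\xi^k)$ a sequence in that space. If $(\|\xi^k-\xi\|)$ converges for every $\xi\in S$ and all weak sequential cluster points of $(\xi^k)$ lie in $S$, then $(\xi^k)$ converges weakly to a point of $S$.
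\end{lemma}

\section{Convergence of the inertial ADMM}\label{IADMM}

The setting is that of \cite{bc}.

\begin{problem}\label{pb}
Given $f\in\Gamma(\cH)$, $g\in\Gamma(\cG)$ and a continuous linear operator $L:\cH\to\cG$, solve the primal-dual pair
\begin{align*}
(P)\quad&\inf_{x\in\cH}\Phi(x),\qquad\Phi(x):=f(x)+g(Lx),\\
(D)\quad&\sup_{v\in\cG}\Psi(v),\qquad\Psi(v):=-f^*(-L^*v)-g^*(v).
\end{align*}
\end{problem}

Let $v(P)$ and $v(D)$ be the optimal values, and let $S$ be the set of pairs $(x,v)\in\cH\times\cG$ that satisfy the optimality conditions
\begin{equation}\label{opt}
-L^*v\in\partial f(x)\quad\mbox{and}\quad v\in\partial g(Lx).
\end{equation}
Adding \eqref{fy} for $f$ and for $g$ gives, for all $(x,v)\in\cH\times\cG$,
\begin{equation}\label{gap}
\Psi(v)\leq\Phi(x),\quad\mbox{with equality}\iff(x,v)\in S.
\end{equation}
Thus, if $(x,v)\in S$, then $x$ solves $(P)$, $v$ solves $(D)$ and $v(P)=v(D)$. Under the Attouch--Br\'ezis condition
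\begin{equation}\label{reg}
0\in\sqri(\dom g-L(\dom f)),
\end{equation}
the Fenchel duality theorem \cite[Theorem 15.23]{book} states that $v(P)=v(D)$ and that the supremum in $(D)$ is attained. Hence $S\neq\emptyset$ if \eqref{reg} holds and $(P)$ has an optimal solution. This is our only use of \eqref{reg}.

As in \cite{bc}, we impose on $L$ the hypothesis
$$(H)\qquad\exists\theta>0\ \ \forall x\in\cH:\quad\|Lx\|\geq\theta\|x\|.$$
Both subproblems below are then strongly convex, so they have unique solutions.

\begin{algorithm}[Inertial ADMM, \cite{bc}]\label{alg}
Take $y^0,y^1,z^0,z^1\in\cG$, $\gamma>0$ and real sequences $(\alpha_k)_{k\geq1}$, $(\lambda_k)_{k\geq1}$ with $0\leq\alpha_k\leq\alpha<1$ and $0<\lambda\leq\lambda_k\leq\Lambda$ for all $k\geq2$, where
\begin{equation}\label{par}
\varepsilon:=\frac{2}{\Lambda}-1-\frac{\alpha(1+\alpha)}{(1-\alpha)^2}>0.
\end{equation}
For $k\geq1$ write $d^k=y^k-y^{k-1}+\gamma(z^k-z^{k-1})$ and compute
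\begin{align}
x^{k+1}&=\argmin_{x\in\cH}\Big\{f(x)+\langle y^k-\alpha_kd^k,Lx\rangle+\frac{\gamma}{2}\|Lx-z^k\|^2\Big\},\label{ax}\\
\ol z^{k+1}&=\alpha_{k+1}\lambda_k(Lx^{k+1}-z^k)+\frac{(1-\lambda_k)\alpha_k\alpha_{k+1}}{\gamma}\,d^k,\label{azb}\\
z^{k+1}&=\argmin_{z\in\cG}\Big\{g(z+\ol z^{k+1})-\langle y^k+(1-\lambda_k)\alpha_kd^k,z\rangle\nonumber\\
&\hspace{4cm}+\frac{\gamma}{2}\|z-\lambda_kLx^{k+1}-(1-\lambda_k)z^k\|^2\Big\},\label{az}\\
y^{k+1}&=y^k+\gamma\big(\lambda_kLx^{k+1}+(1-\lambda_k)z^k-z^{k+1}\big)+(1-\lambda_k)\alpha_kd^k.\label{ay}
\end{align}
\end{algorithm}

\begin{remark}\label{covers}
Every choice of parameters admitted in \cite{bc} is admitted here. The upper bound on $\lambda_k$ in that paper is
$$\Lambda=\frac{2(\delta-\alpha c)}{\delta(1+c)},\quad\mbox{where } c=\alpha(1+\alpha+\delta)+\sigma\ \mbox{ and }\ \sigma,\delta>0,$$
and $\delta>\alpha c$ because $\Lambda>0$. Put $b=1+\alpha$. Since $c>\alpha(b+\delta)$,
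$$c\big((1-\alpha)^2\delta+\alpha^2b\big)>\alpha(b+\delta)\big((1-\alpha)^2\delta+\alpha^2b\big)=\alpha b\delta+\alpha\big((1-\alpha)\delta-\alpha b\big)^2\geq\alpha b\delta.$$
In other words, $(1-\alpha)^2c\delta>\alpha b(\delta-\alpha c)$. Consequently
$$\frac{2}{\Lambda}-1=\frac{c(\delta+\alpha)}{\delta-\alpha c}>\frac{\alpha b}{(1-\alpha)^2},$$
which is \eqref{par}. We do not need the further requirements of \cite{bc} that $(\alpha_k)$ be nondecreasing and that $\alpha_2=0$ or $\lambda_1=\alpha_1=0$.
\end{remark}

By this remark, the next statement contains the main theorem of \cite{bc}.

\begin{theorem}\label{main}
In Problem \ref{pb}, assume that $(P)$ has an optimal solution and that \eqref{reg} and $(H)$ hold. For the sequences of Algorithm \ref{alg} put
\begin{equation}\label{av}
v^k=y^k+\gamma(Lx^{k+1}-z^k)-\alpha_kd^k\quad\forall k\geq1.
\end{equation}
Then there is a pair $(\ol x,\ol v)$ satisfying \eqref{opt}, so that $\ol x$ solves $(P)$, $\ol v$ solves $(D)$ and $v(P)=v(D)$, with the following properties as $k\to+\infty$:
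\begin{enumerate}
\item[(i)] $x^k\rightharpoonup\ol x$;
\item[(ii)] $\ol z^k\to0$;
\item[(iii)] $z^k\rightharpoonup L\ol x$;
\item[(iv)] $Lx^{k+1}-z^k\to0$;
\item[(v)] $y^k\rightharpoonup\ol v$;
\item[(vi)] if $g^*$ is uniformly convex, then $\ol v$ is the only solution of $(D)$ and $y^k\to\ol v$;
\item[(vii)] $v^k\rightharpoonup\ol v$ and
$$\lim_{k\to+\infty}\big(f(x^{k+1})+g(z^k+\ol z^k)\big)=v(P)=v(D)=\lim_{k\to+\infty}\big(-f^*(-L^*v^k)-g^*(y^k)\big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout the proof $k\geq2$, and we set $p^k=z^k+\ol z^k$ and $r^k=v^k-y^k$.

\medskip
\noindent\emph{Step 1: the basic inequality.}
In view of \eqref{av} and \eqref{ay}, the optimality conditions for \eqref{ax} and \eqref{az} are
\begin{equation}\label{incl}
-L^*v^k\in\partial f(x^{k+1}),\qquad y^k\in\partial g(p^k).
\end{equation}
Relation \eqref{ay} says that $d^{j+1}=\gamma\lambda_j(Lx^{j+1}-z^j)+(1-\lambda_j)\alpha_jd^j$ for $j\geq1$. Comparing this with \eqref{azb} and \eqref{av}, we get
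\begin{equation}\label{rec}
\gamma\ol z^k=\alpha_kd^k,\qquad d^{k+1}=\alpha_kd^k+\lambda_kr^k,\qquad r^k=\gamma(Lx^{k+1}-p^k).
\end{equation}
Recall that $S\neq\emptyset$. Fix an arbitrary $(x,v)\in S$ and put
$$w^k=y^k-v+\gamma(z^k-Lx),\qquad e^k=y^k-v+\gamma(p^k-Lx),\qquad a_k=\gamma\langle y^k-v,p^k-Lx\rangle.$$
Then $w^{k+1}=w^k+d^{k+1}$ and $e^k=w^k+\alpha_kd^k$. By \eqref{opt} and \eqref{incl}, the monotonicity of $\partial g$ gives $a_k\geq0$, while that of $\partial f$ gives
\begin{equation}\label{basic}
\begin{split}
0\geq\gamma\langle v^k-v,Lx^{k+1}-Lx\rangle&=\langle y^k-v+r^k,\gamma(p^k-Lx)+r^k\rangle\\
&=a_k+\langle e^k,r^k\rangle+\|r^k\|^2.
\end{split}
\end{equation}

\medskip
\noindent\emph{Step 2: the energy.}
Let $\tau_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots$, so that $0\leq\tau_k\leq\alpha/(1-\alpha)$ and $\tau_k=\alpha_k(1+\tau_{k+1})$. Define
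\begin{equation}\label{energy}
E_k=\|w^k+\tau_kd^k\|^2+\|\tau_kd^k\|^2.
\end{equation}
For fixed $k$ abbreviate $\tau=\tau_{k+1}$, $m=\alpha_kd^k$ and $h=\lambda_kr^k$. Then $\tau_kd^k=(1+\tau)m$, $w^k=e^k-m$, $d^{k+1}=m+h$ and $w^{k+1}=e^k+h$. Hence
\begin{align*}
E_k&=\|e^k+\tau m\|^2+(1+\tau)^2\|m\|^2,\\
E_{k+1}&=\|e^k+\tau m+(1+\tau)h\|^2+\tau^2\|m+h\|^2,
\end{align*}
and expanding the squares yields
\begin{equation}\label{identity}
E_{k+1}-E_k=(1+\tau)\Big(2\langle e^k,h\rangle+(1+\tau+2\tau^2)\|h\|^2\Big)-(1+2\tau)\|m-\tau h\|^2.
\end{equation}
By \eqref{basic} we have $\langle e^k,h\rangle\leq-\|h\|^2/\lambda_k\leq-\|h\|^2/\Lambda$. Also $\tau+2\tau^2\leq\alpha(1+\alpha)/(1-\alpha)^2$. So the large bracket is at most $-\varepsilon\|h\|^2$, and
\begin{equation}\label{descent}
0\leq E_{k+1}\leq E_k-\varepsilon\lambda^2\|r^k\|^2.
\end{equation}
Thus $(E_k)$ converges and $r^k\to0$. Since $\|d^{k+1}\|\leq\alpha\|d^k\|+\Lambda\|r^k\|$ with $\alpha<1$, also $d^k\to0$. By \eqref{rec}, this proves (ii) and (iv).

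As $d^k\to0$, it follows from \eqref{energy} that $\|e^k\|^2\to\lim_jE_j$. In particular $(e^k)$ is bounded, and \eqref{basic} gives $0\leq a_k\leq-\langle e^k,r^k\rangle\to0$. Therefore
\begin{equation}\label{dist}
\gamma^2\|p^k-Lx\|^2+\|y^k-v\|^2=\|e^k\|^2-2a_k\to\lim_jE_j.
\end{equation}

\medskip
\noindent\emph{Step 3: passing to the limit.}
By $(H)$, the map $(x,v)\mapsto(\gamma^2\|Lx\|^2+\|v\|^2)^{1/2}$ is an equivalent Hilbert norm on $\cH\times\cG$. Since $Lx^{k+1}-p^k\to0$, relation \eqref{dist} shows that in this norm the distance from $(x^{k+1},y^k)$ to each point of $S$ converges. In particular $(x^{k+1},y^k)$ is bounded.

Put $P_k=f(x^{k+1})+g(p^k)$ and $D_k=-f^*(-L^*v^k)-g^*(y^k)$. By \eqref{fy}, \eqref{incl} and \eqref{rec}, these numbers are finite and
$$P_k-D_k=\langle y^k,p^k\rangle-\langle v^k,Lx^{k+1}\rangle=-\langle r^k,\gamma^{-1}y^k+Lx^{k+1}\rangle\to0.$$
Suppose that $(x^{k+1},y^k)\rightharpoonup(x',v')$ along a subsequence. Along it we also have $p^k\rightharpoonup Lx'$ and $v^k\rightharpoonup v'$. The weak lower semicontinuity of $f,g,f^*,g^*$ and \eqref{gap} give, along the same subsequence,
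\begin{equation}\label{chain}
\Phi(x')\leq\liminf P_k\leq\limsup P_k=\limsup D_k\leq\Psi(v')\leq\Phi(x').
\end{equation}
Equality holds throughout, so $(x',v')\in S$ by \eqref{gap}. By Lemma \ref{opial}, the whole sequence $(x^{k+1},y^k)$ converges weakly to some $(\ol x,\ol v)\in S$. This proves (i) and (v), and (iii) follows from (iv). Moreover, $v^k=y^k+r^k\rightharpoonup\ol v$ and \eqref{chain} now holds for the whole sequence, which proves (vii).

Finally, let $g^*$ be uniformly convex with modulus $\phi$ and let $v$ be any solution of $(D)$. Then $(\ol x,v)\in S$ by \eqref{gap}, so Steps 1 and 2 apply to this pair. From $p^k\in\partial g^*(y^k)$ and $L\ol x\in\partial g^*(v)$ we get $\gamma\phi(\|y^k-v\|)\leq a_k\to0$. Hence $y^k\to v$, and $v=\ol v$ by (v). This proves (vi).
\end{proof}

\begin{remark}
The energy has a simple meaning. If the residuals $r^j$ were zero for all $j\geq k$, then by \eqref{rec} the sequence $(w^j)$ would move by inertia alone and converge to $w^k+\tau_kd^k$. The two terms of $E_k$ are the squared distances from this resting point to the origin, which represents the chosen solution, and to the current point $w^k$. Without inertia $E_k=\|w^k\|^2$, and \eqref{descent} is the classical Fej\'er inequality for the Douglas--Rachford method.
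\end{remark}

\begin{remark}
Condition \eqref{par} can be written as $\Lambda(1-\alpha+2\alpha^2)<2(1-\alpha)^2$. This threshold is known for constant or convergent parameters (see \cite{ac2} and \cite[Section 4.3]{mfp}), and for $\Lambda=1$ it is the bound $\alpha<1/3$ of \cite{aa}. In Theorem \ref{main} the pairs $(\alpha_k,\lambda_k)$ may vary arbitrarily in $[0,\alpha]\times[\lambda,\Lambda]$.
\end{remark}

\section{Finite sums of convex functions}\label{sum}

The schemes for finite sums in \cite[Section 4]{bc} are instances of Algorithm \ref{alg} in a product space, so the weaker assumptions on the parameters carry over to them. We record this for the second of those schemes.

Let $f_1,\dots,f_n\in\Gamma(\cH)$. In Problem \ref{pb} take
$$\cG=\cH^n,\qquad f=0,\qquad g(z_1,\dots,z_n)=\sum_{i=1}^nf_i(z_i),\qquad Lx=(x,\dots,x).$$
Then $(P)$ is the minimization of $\sum_if_i$, and $(D)$ is the maximization of $-\sum_if_i^*(v_i)$ subject to $\sum_iv_i=0$. Step \eqref{ax} becomes the average
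$$x^{k+1}=\frac1n\sum_{i=1}^n\Big(z_i^k-\frac1\gamma\big(y_i^k-\alpha_kd_i^k\big)\Big),$$
and \eqref{azb}--\eqref{ay} split into $n$ independent updates, each involving a single $f_i$.

\begin{corollary}
Assume that $\sum_if_i$ has a minimizer and that $0\in\sqri\big(\prod_i\dom f_i-L(\cH)\big)$. Then there are $\ol x\in\cH$ and $\ol v_i\in\partial f_i(\ol x)$, $i=1,\dots,n$, with $\sum_i\ol v_i=0$, such that the sequences of Algorithm \ref{alg} satisfy, for every $i$,
$$x^k\rightharpoonup\ol x,\qquad\ol z_i^k\to0,\qquad z_i^k\rightharpoonup\ol x,\qquad x^{k+1}-z_i^k\to0,\qquad y_i^k\rightharpoonup\ol v_i.$$
Both $\sum_if_i(z_i^k+\ol z_i^k)$ and $-\sum_if_i^*(y_i^k)$ converge to $\min\sum_if_i$. If every $f_i^*$ is strongly convex, then $y_i^k\to\ol v_i$ for every $i$.
\end{corollary}

\begin{proof}
Hypothesis $(H)$ holds with $\theta=\sqrt n$, so Theorem \ref{main} applies. By \eqref{incl} we have $L^*v^k=0$, hence $f^*(-L^*v^k)=0$. Finally, $g^*(v)=\sum_if_i^*(v_i)$ is strongly convex, and thus uniformly convex, when every $f_i^*$ is strongly convex.
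\end{proof}

\end{document}
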